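# A sharp trade-off between density accuracy and discrimination power in two-group projection pursuit

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Projection pursuit discriminant analysis fits a density estimate to each projected group and selects the direction in which the estimates overlap least. We determine how much can be gained by changing the density estimator. The setting has fixed dimension, two equally likely groups with $N$ observations each, and bounded, compactly supported marginal densities of Besov smoothness $s$. No separately fitted estimators with unit integral estimate the projection index at a better worst-case rate than $N^{-s/(2s+1)}$, the rate known for wavelets. For the selected direction there is a trade-off. Among mildly stable estimators with $L_1$ risk at most $\lambda N^{-s/(2s+1)}$, where $\lambda$ lies between a constant and $N$, the smallest worst-case loss of discrimination power has exact order $(N\log\lambda)^{-s/(2s+1)}$. A stable estimator can therefore select directions at the minimax rate only if it is polynomially suboptimal as a density estimator. An example shows that stability cannot be omitted.

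*Some key words*: Bayes risk; Discriminant analysis; Kernel; Lower bound; Minimax; Plug-in estimator; Wavelet.

## 1. INTRODUCTION

Projection pursuit discriminant analysis (Posse, 1992; Polzehl, 1995) avoids multivariate smoothing by working with one projection at a time. A univariate density estimate is fitted to each projected group, and the overlap of the estimates is minimised over directions. Renaud (2002) showed that with wavelets this index converges at the rate $N^{-s/(2s+1)}$ of univariate density estimation. He then compared kernels and wavelets by simulation, scoring each by the true error rate of the direction it selects. He left open whether higher-order kernels, or bandwidths and thresholds designed for the index, would do better.

There are reasons to expect an improvement. For two groups the index is essentially an $L_1$ distance, and such functionals can be estimated faster than the underlying densities by a logarithmic factor. Moreover, the index only has to rank the directions, so a common bias or a monotone distortion does no harm.

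We settle the question at the level of worst-case rates, for two equally likely groups whose densities are estimated separately. For estimating the index, no estimators with unit integral improve on Renaud's rate. For selecting a direction with stable estimators, inflating the risk of the density estimates by a factor $\lambda$ can multiply the effective sample size by a factor of order $\log\min(\lambda,N)$, and no more. In particular, no stable rate-optimal density estimator selects directions at the optimal rate.

Section 2 gives the setting and reviews earlier work, and § 3 states the results. In § 4 we construct estimators that attain the trade-off. Section 5 shows what can happen without stability, and § 6 discusses the scope of the results. The lower bounds are proved in the Appendix.

## 2. BACKGROUND

### 2·1. *Projection pursuit*

Let $X=(X_1,\ldots,X_N)$ and $Y=(Y_1,\ldots,Y_N)$ be independent random samples from densities $f_1$ and $f_2$ on $R^M$, where $M\geqslant2$. For a unit vector $\theta$, let $f_g^\theta$ be the marginal density of group $g$ along $\theta$. With equal prior probabilities, the best rule based on this projection has error probability

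$$\Pi(\theta)=1-\tfrac12\int\max(f_1^\theta,f_2^\theta)=\tfrac12-\tfrac14\Delta(\theta),\qquad \Delta(\theta)=\|f_1^\theta-f_2^\theta\|_1 .$$

The loss of discrimination power from using $\theta$ is $\mathscr L(\theta)=\Pi(\theta)-\inf\Pi$.

Fix $s>0$ and $1\leqslant q\leqslant\infty$. Let $\mathscr F$ be the class of densities that vanish outside the centred ball of radius $M^{1/2}$ and whose marginals all have supremum norm and Besov $B^s_{1,q}$ norm at most $L$. The Besov norm is defined through the $L_1$ modulus of smoothness of order $\lfloor s\rfloor+1$. We assume that $L$ exceeds a constant depending on $s$, $q$ and $M$, and write $\sup_{\mathscr F}$ for the supremum over $f_1,f_2\in\mathscr F$. Put

$$\rho=\frac{s}{2s+1},\qquad r_N=N^{-\rho},\qquad \kappa=\frac{\min(s,1)}{10(2s+1)}.$$

The positive constants $c$ and $C$ may change from line to line and depend only on $s$, $q$, $M$ and $L$. All statements hold for $N$ beyond a threshold depending on the same quantities.

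### 2·2. *Density estimators*

A *density estimator* is any measurable map $A$ from $[-M^{1/2},M^{1/2}]^N$ to the integrable functions on $R$ with integral one. Negative values are allowed. Given a pair $(A_1,A_2)$, let $\hat f_g^\theta$ be the result of applying $A_g$ to the projected sample of group $g$. The empirical index is

$$\hat\Pi(\theta)=1-\tfrac12\int\max(\hat f_1^\theta,\hat f_2^\theta)=\tfrac12-\tfrac14D(\theta),\qquad D(\theta)=\|\hat f_1^\theta-\hat f_2^\theta\|_1. \tag{2·1}$$

We denote by $\hat\theta$ any measurable direction that minimises $\hat\Pi$ to within $1/N$.

The pair is *$\lambda$-accurate* if $E\|\hat f_g^\theta-f_g^\theta\|_1\leqslant\lambda r_N$ for both groups, all $\theta$ and all $f_g\in\mathscr F$. Bounded $\lambda$ corresponds to rate-optimal density estimation.

The pair is *stable* if $\|A_g(z)-A_g(z')\|_1\leqslant N^{\kappa-1}$ whenever $z$ and $z'$ differ in a single observation, and also whenever $\max_i|z_i-z_i'|\leqslant\exp(-N^\kappa)$.

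Kernel estimators are stable if the kernel is integrable and of bounded variation and the bandwidth is nonrandom and at least $1/N$. So are linear and soft-thresholded estimators built from compactly supported Hölder continuous wavelets, with nonrandom thresholds and scales between $1/N$ and $1$. Indeed, one observation moves these estimates by $O(N^{-1}\log N)$, and they are Hölder continuous in the data with constants polynomial in $N$.

Stability is used only through the following lemma.

**LEMMA 1.** *For a stable pair, and any densities supported in the ball,*

$$E\sup_\theta|D(\theta)-ED(\theta)|\leqslant CN^{3\kappa/2-1/2}=o\{(N\log N)^{-\rho}\}.$$

*If the two marginals along $\theta$ are changed by a total of $\zeta$ in $L_1$, then $ED(\theta)$ changes by at most $N^\kappa\zeta$.*

*Proof.* By the bounded differences inequality (McDiarmid, 1989), $D(\theta)-ED(\theta)$ is sub-Gaussian with variance parameter at most $N^{2\kappa-1}$. The sphere has a net of mesh $M^{-1/2}\exp(-N^\kappa)$ with at most $\exp(CN^\kappa)$ points, and moving to the nearest point of the net changes $D$ by at most $2N^{\kappa-1}$. The sub-Gaussian maximal inequality gives the first claim. For the second, couple the projected observations maximally, so that on average at most $N\zeta$ of them differ. □

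### 2·3. *Estimation of nonsmooth functionals*

In the white noise model, Lepski et al. (1999) estimated the $L_1$ norm of a signal at the rate $(N\log N)^{-\rho}$, using unbiased estimates of trigonometric functions. Han et al. (2020), building on Cai & Low (2011), proved by moment matching that this rate is minimax over $B^s_{p,\infty}$ balls with $p<\infty$. For the $L_1$ distance between discrete distributions, Jiao et al. (2018) obtained the analogous rate and showed that plugging in the empirical distributions misses it.

The failure of one plug-in estimator says little about others. Han et al. (2018) constructed a distribution estimator whose plug-in values have optimal sample complexity for several nonsmooth one-sample functionals. Bickel & Ritov (2003) studied when a rate-optimal estimator can also be plugged in efficiently. We know of no earlier trade-off between the risk of arbitrary density estimators and their ability to rank $L_1$ distances.

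We use the trigonometric and moment-matching ideas just mentioned, and two further known devices. One is the parity sketch of Kushilevitz et al. (2000). The other is the information bound for testing independence from compressed data (Ahlswede & Csiszár, 1986; Hadar et al., 2019); see also Andoni et al. (2019) for two-sample tests under communication constraints. Such bounds do not by themselves control $\hat\theta$, which compares infinitely many values of the index at high precision.

## 3. LIMITS ON THE DISCRIMINATION POWER

Theorem 2 of Renaud (2002) is stated for fixed assignment regions. Its proof bounds the error by the $L_1$ errors of the density estimates, so it also gives the rate $r_N$ for the index (2·1) that is actually minimised. For this index the rate cannot be improved.

**THEOREM 1.** *For every pair of density estimators and every direction $\theta$,*

$$\sup_{\mathscr F}E|\hat\Pi(\theta)-\Pi(\theta)|\geqslant cN^{-\rho}.$$

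*This remains true if $\hat f_g^\theta$ may depend on $\theta$ and on the whole $M$-dimensional sample of group $g$.*

A biased index may still rank directions well. Our main result limits this possibility. Let $e_1$ and $e_2$ be the first two coordinate directions.

**THEOREM 2.** *Let $2\leqslant\lambda\leqslant N^\kappa$, and consider any $\lambda$-accurate pair of density estimators.*

(i) *There are $f_1,f_2\in\mathscr F$ such that*

$$\Pi(e_2)-\Pi(e_1)\geqslant c(N\log\lambda)^{-\rho},\qquad \mathrm{pr}\{\hat\Pi(e_2)<\hat\Pi(e_1)\}\geqslant\tfrac16 .$$

(ii) *If the pair is also stable, then*

$$\sup_{\mathscr F}\mathrm{pr}\{\mathscr L(\hat\theta)\geqslant c(N\log\lambda)^{-\rho}\}\geqslant1-o(1),$$

*uniformly in $\lambda$ and in the pair.*

Both theorems are proved in the Appendix. Part (i) concerns the elementary step of a numerical search, the comparison of two directions. It does not need stability, so hard thresholds and bandwidths chosen from each group's projected sample are allowed. Part (ii) concerns minimisation over the whole sphere, and the next theorem shows that it is sharp.

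**THEOREM 3.** *There is a constant $\lambda_0$ such that, for $\lambda_0\leqslant\lambda\leqslant N^\kappa$, some stable $\lambda$-accurate pair of nonnegative density estimators satisfies*

$$\sup_{\mathscr F}E\mathscr L(\hat\theta)\leqslant C(N\log\lambda)^{-\rho}.$$

The proof is in § 4. At the end of the Appendix we check that no selection rule of any kind has worst-case expected loss below $c(N\log N)^{-\rho}$. By Theorem 3 this is the minimax rate, and we obtain the whole trade-off curve.

**COROLLARY 1.** *Uniformly in $\lambda\geqslant\lambda_0$, with the infimum taken over stable $\lambda$-accurate pairs,*

$$\inf\,\sup_{\mathscr F}E\mathscr L(\hat\theta)\asymp\{N\log\min(\lambda,N)\}^{-s/(2s+1)}.$$

*If a sequence of stable pairs selects directions at the minimax rate $(N\log N)^{-\rho}$, then its maximal $L_1$ risk is eventually at least $N^{\epsilon}r_N$ for some $\epsilon>0$.*

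Adaptive thresholding typically costs a power of $\log N$ in the density risk. A stable estimator with such a risk cannot have worst-case loss of smaller order than $(N\log\log N)^{-\rho}$, however its thresholds are designed.

## 4. ESTIMATORS THAT ATTAIN THE TRADE-OFF

### 4·1. *A correction to the kernel index*

We first find a bias correction that uses both samples. We then show that the $L_1$ distance between two separately fitted estimates can carry out this correction.

Let $d=\frac12\log(\lambda/C_0)$, where $C_0\geqslant1$ is chosen below, and let $\lambda_0=\max(C_0^2,e^2C_0)$. Then $d\geqslant\max(1,\frac14\log\lambda)$ and $e^{2d}\leqslant N^\kappa$. Let $K$ be a Lipschitz kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\ldots,\lfloor s\rfloor$. Put

$$h=(Nd)^{-1/(2s+1)},\qquad \sigma^2=\frac{L\|K\|_2^2}{Nh},\qquad T=\frac{d^{1/2}}\sigma ,$$

so that $1/T\asymp h^s\asymp(N\log\lambda)^{-\rho}$. Write $K_h=h^{-1}K(\cdot/h)$. From the projected sample $z_1,\ldots,z_N$ of group $g$, form

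$$Z_g(x)=\frac1N\sum_iK_h(x-z_i),\qquad V_g(x)=\min\Big\{\sigma^2,\frac1{N^2}\sum_iK_h^2(x-z_i)\Big\}.$$

Both vanish outside $I=[-M^{1/2}-1,M^{1/2}+1]$. Let $\mu_g(x)$ and $v_g(x)\leqslant\sigma^2$ be the mean and variance of $Z_g(x)$. The usual approximation bound gives $\|\mu_g-f_g^\theta\|_1\leqslant Ch^s$ (Härdle et al., 1998, Ch. 9).

Fix $x$. Before truncation, $V_g$ has bias $\mu_g^2/N$ for $v_g$ and standard deviation at most $C\sigma^3$. Hence $E|V_g-v_g|\leqslant C\sigma^2(h+\sigma)$.

The centred summands of $Z_g$ are bounded by $C\sigma^2$, so their third absolute moments sum to at most $C\sigma^4$. Replacing them one at a time by Gaussian variables gives

$$|Ee^{it(Z_g-\mu_g)}-e^{-t^2v_g/2}|\leqslant C|t|^3\sigma^4 .$$

For $0<t\leqslant T$ we have $t^2\sigma^2\leqslant d$, and these two bounds yield

$$|E\exp(itZ_g+t^2V_g/2)-e^{it\mu_g}|\leqslant Ce^dt^2\sigma^2(h+\sigma). \tag{4·1}$$

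Define the correction

$$H(x)=\frac2\pi\int_0^T\{e^{t^2(V_1+V_2)/2}-1\}\cos\{t(Z_1-Z_2)\}\frac{dt}{t^2}.$$

In the identity $|y|=(2/\pi)\int_0^\infty(1-\cos ty)t^{-2}dt$, the range $t>T$ contributes at most $4/(\pi T)$. Therefore

$$|Z_1-Z_2|-H=\frac2\pi\int_0^T\big[1-e^{t^2(V_1+V_2)/2}\cos\{t(Z_1-Z_2)\}\big]\frac{dt}{t^2}+O(1/T).$$

By (4·1) and the independence of the samples, the expectation of the square bracket is within $Ce^{3d/2}t^2\sigma^2(h+\sigma)$ of $1-\cos\{t(\mu_1-\mu_2)\}$. The resulting error in the integral is at most $CT^{-1}de^{3d/2}(h+\sigma)$. This is $O(1/T)$, because $de^{3d/2}\leqslant N^\kappa$ and $h+\sigma\leqslant CN^{-10\kappa}(\log N)^{1/2}$. Integrating over $I$ gives

$$E\int_I(|Z_1-Z_2|-H)=\Delta(\theta)+O(h^s), \tag{4·2}$$

uniformly over $\theta$ and $\mathscr F$.

### 4·2. *Placing the correction inside the estimates*

Write $G_g=e^{t^2V_g/2}$, so that $1\leqslant G_g\leqslant e^{d/2}$ and $G_g-1\leqslant t^2\sigma^2e^{d/2}$. We have

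$$\frac{G_1G_2-1}{t^2\sigma^2e^d}=\frac{G_1-1}{t^2\sigma^2e^{d/2}}\cdot\frac{G_2}{e^{d/2}}+\frac1{e^{d/2}}\cdot\frac{G_2-1}{t^2\sigma^2e^{d/2}}.$$

Multiplication by $\cos tZ_1\cos tZ_2+\sin tZ_1\sin tZ_2$ gives a sum of four products $\alpha_1\alpha_2$, where $|\alpha_g|\leqslant1$ and $\alpha_g$ depends only on the sample of group $g$. Regard $\alpha_g$ as a function on $\Omega=I\times(0,T)\times\{1,2,3,4\}$, equipped with the uniform probability measure. Then

$$\int_IH=\Gamma\int_\Omega\alpha_1\alpha_2,\qquad \Gamma=\frac8\pi|I|T\sigma^2e^d\asymp de^dh^s .$$

Identify the uniform probability space $\Omega\times[-1,1]^2\times\{-1,1\}$ with a unit interval $I'$ disjoint from $I$, through a measure-preserving isomorphism. Define on $I'$

$$w_g(\omega,u_1,u_2,\tau)=\Gamma\,\tau\,\mathrm{sign}\{\alpha_g(\omega)-u_g\},$$

and let $w_g=0$ elsewhere. Then $\int w_g=0$ and $\|w_g\|_1=\Gamma$. The average of $\mathrm{sign}(\alpha-u)$ over $u\in[-1,1]$ is $\alpha$, so

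$$\|w_1-w_2\|_1=\Gamma\Big(1-\int_\Omega\alpha_1\alpha_2\Big)=\Gamma-\int_IH. \tag{4·3}$$

To obtain nonnegative estimates, let $w_0=d^{1/2}\sigma1_I+\Gamma1_{I'}$ and $\beta=\int w_0$, and set

$$\tilde f_g=Z_g+w_g+w_0,\qquad \hat f_g^\theta=(\tilde f_g)_+\Big/\int(\tilde f_g)_+ .$$

*Proof of Theorem* 3. The negative part of $\tilde f_g$ vanishes outside $I$. On $I$ it is at most $|\mu_g-f_g^\theta|+(Z_g-\mu_g)^2/(4d^{1/2}\sigma)$. Since $\int\tilde f_g=1+\beta$, it follows that

$$E\|(1+\beta)\hat f_g^\theta-\tilde f_g\|_1\leqslant2E\int(\tilde f_g)_-\leqslant Ch^s. \tag{4·4}$$

The $L_1$ risk is thus at most $C(h^s+\sigma+\Gamma+\beta)\leqslant Ce^{2d}r_N$.

Changing one observation moves $Z_g$ by at most $C/N$ and $V_g$ by at most $C\sigma^2/N$ in $L_1$. The function $\alpha_g$ is Lipschitz in $Z_g$ with constant $T$, and in $V_g$ with constant $T^2$. The $L_1$ change in $w_g$ is $\Gamma$ times that in $\alpha_g$, and the final truncation and normalisation at most double distances. The estimate therefore moves by at most

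$$C(1+\Gamma T+\Gamma d)/N\leqslant Ce^{2d}/N.$$

Take $C_0$ larger than the constants in this bound and in the risk bound, neither of which depends on $C_0$. The pair is then $\lambda$-accurate and meets the first stability requirement. It meets the second because it is Lipschitz in the data with a constant polynomial in $N$.

Finally, (4·2)–(4·4) and Lemma 1 give

$$E\sup_\theta|(1+\beta)D(\theta)-\Gamma-\Delta(\theta)|\leqslant Ch^s. \tag{4·5}$$

The numbers $\beta=o(1)$ and $\Gamma$ do not depend on $\theta$, so $E\mathscr L(\hat\theta)\leqslant Ch^s+C/N$. □

## 5. EXAMPLE

An unstable estimator can behave differently on a small set of samples. This hardly affects its risk in any fixed direction, but a global search will find the exceptional set.

**PROPOSITION 1.** *There is a $2\lambda_0$-accurate pair of density estimators, taking negative values and not stable, for which $\sup_{\mathscr F}E\mathscr L(\hat\theta)\leqslant C(N\log N)^{-\rho}$.*

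*Proof.* Let $A_g^0$ and $A_g^*$ be the estimators of § 4 for $\lambda=\lambda_0$ and $\lambda=N^\kappa$. Let $D^*$ and $h$ refer to the latter. Take fixed functions $\varphi_1$ and $\varphi_2$ with integral zero and $L_1$ norm 3, whose supports are disjoint from each other and from $I\cup I'$.

Call a sample $z$ of group 1 *marked* if the fractional part of $N^4z_1$ is at most $1/N$. For group 2 use $N^7z_1$ instead. Let $A_g=A_g^*+\varphi_g$ on marked samples and $A_g=A_g^0$ otherwise. In any fixed direction a sample is marked with probability at most $C/N$, so the pair is $2\lambda_0$-accurate. If both samples are marked then $D=6+D^*$, and otherwise $D\leqslant5$.

Choose $\theta_0$ with $\mathscr L(\theta_0)\leqslant1/N$ and a unit vector $\theta_\perp$ orthogonal to it. Consider $\theta_t=\theta_0\cos t+\theta_\perp\sin t$ for $0\leqslant t\leqslant N^{-2}$. With probability $1-O(1/N)$, both $|\theta_\perp^{\rm T}X_1|$ and $|\theta_\perp^{\rm T}Y_1|$ exceed $2/N$. On this event $\theta_t^{\rm T}X_1$ and $\theta_t^{\rm T}Y_1$ move monotonically, at speeds between $1/N$ and $M^{1/2}$.

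The first of them travels at least $N^{-3}$, so it crosses a whole marked interval of length $N^{-5}$. During that crossing the second travels at least $M^{-1/2}N^{-6}>N^{-7}$. Hence both samples are marked at some $\theta_t$. Both are then marked at $\hat\theta$ as well, and $D^*(\hat\theta)\geqslant D^*(\theta_t)-4/N$.

Smoothing the marginals by $K_h$ shows that $|\Delta(\theta_t)-\Delta(\theta_0)|\leqslant Ch^s+Ct/h\leqslant Ch^s$. Now (4·5), applied to $D^*$, bounds the loss. The pair cannot be stable, by Theorem 2(ii). □

## 6. DISCUSSION

The results concern worst-case rates. They do not compare constants, or performance at a fixed smooth pair of densities, so they are compatible with the differences between kernels and wavelets in Renaud's simulations. They show that no tuning which preserves stability and rate-optimal density estimation can turn those differences into a worst-case loss of smaller order than $r_N$.

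The estimators of § 4 establish sharpness and are not a practical proposal. They require $s$ and $L$, treat the two groups differently and put mass outside the range of the data. The lower bounds that involve density estimators rely on the groups being fitted separately, and the simpler way round them is to use a joint correction such as $H$ directly. Unequal proportions, more than two groups and growing dimension are not treated here.

## APPENDIX

### *Proofs of Theorems* 1 *and* 2

We construct two sequences of priors. Corresponding members have different true separations, but no pair of estimators can register the difference in the right order. Accuracy forces the estimated separation to rise somewhere along the sequence, and at that step two directions are ranked wrongly.

### *The priors*

**LEMMA A1.** *For every integer $d\geqslant1$ there are probability measures $\nu_+$ and $\nu_-$ on $[-d,d]$ with equal moments up to order $2d$ and with $\int|u|\,d\nu_\pm\leqslant C$. Their distribution functions satisfy*

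$$c\leqslant\gamma:=\tfrac12\int(F_+-F_-)^2\leqslant C.$$

*Here $c$ and $C$ are absolute constants.*

*Proof.* On the nodes $\{-d,\ldots,d\}\cup\{\frac14,\frac12,\frac34\}$ put the weights $v(x)=(d!)^2/\prod_{y\ne x}(x-y)$, the product being over the other nodes. These define a divided difference, so they annihilate polynomials of degree at most $2d+2$.

For an integer node $k$, the inequality $(d+k)!(d-k)!\geqslant(d!)^2$ gives $|v(k)|\leqslant C/(1+|k|^3)$, and $|v(0)|=32/3$. The three other weights are bounded, because $x\prod_{k=1}^d(1-x^2/k^2)\geqslant\sin(\pi x)/\pi$ for $0<x<1$.

The positive and negative parts of $v$ thus have a common mass between $32/3$ and $C$, and bounded first absolute moments. Normalise them to obtain $\nu_\pm$. The function $F_+-F_-$ jumps by at least $c$ in absolute value at zero and is constant on $(-1,0)$ and on $(0,\frac14)$, so $\gamma\geqslant c$. The moment bound gives $\gamma\leqslant C$. □

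Fix $2\leqslant\lambda\leqslant N^\kappa$ and put

$$d=\lceil C_1\log\lambda\rceil,\qquad m=\lceil(Nd)^{1/(2s+1)}\rceil,\qquad a=\tfrac12m^{-s},\qquad \ell=\lceil N^{1/(4s+2)}\rceil .$$

The constant $C_1\geqslant1/\kappa$ is fixed in Lemma A2. The constants $c$ and $C$ in the construction and in that lemma do not depend on it. Order symbols may depend on $C_1$, but are uniform in $\lambda$, in the estimators and in the level $j$ introduced below.

Let $p_0$ be a smooth density supported in $[-1,1]$ and equal to $\frac12$ on $[-\frac12,\frac12]$. Let $\psi\neq0$ be smooth and supported in $(0,1)$, with $\int\psi=0$ and $|\psi|\leqslant\frac12$. Set

$$\delta=\tfrac14a\gamma\|\psi\|_1\asymp(Nd)^{-\rho},\qquad J=\lceil24\lambda r_N/\delta\rceil .$$

For a level $j\in\{0,\ldots,J\}$ and $g=1,2$, define

$$p_g(x)=p_0(x)+a\sum_{i=1}^mu_{gi}\psi(2mx-i+1)+1_{\{g=1\}}\frac{ja\gamma}2\sum_{i=1}^\ell\psi(2\ell x+i).$$

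The first sum occupies $m$ equal cells of $[0,\frac12]$, and the second lies in $[-\frac12,0]$. Since $\|p_g-p_0\|_\infty=O(\lambda r_N)=o(1)$, these are densities.

Given signs $\xi_{gi}$, the coefficients $u_{gi}$ are independent with laws $\nu_{\xi_{gi}}$. Under the prior $P_j$ all $2m$ signs are independent and uniform. Under $Q_j$ the signs of group 1 are independent and uniform, and $\xi_{2i}=\xi_{1i}$. The two priors have the same marginal for each group.

For independent variables with distribution functions $F$ and $G$, the mean absolute difference is $\int(F+G-2FG)$. Hence $E|u_{1i}-u_{2i}|$ is larger by exactly $\gamma$ under $P_j$ than under $Q_j$. Moreover,

$$\|p_1-p_2\|_1=\frac{a\|\psi\|_1}2\Big(\frac1m\sum_i|u_{1i}-u_{2i}|+\frac{j\gamma}2\Big),$$

and the average has variance at most $4d^2/m$. There is therefore a number $\Delta_0\leqslant C\delta$ such that, with $\Delta_j=\Delta_0+j\delta$,

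$$\|p_1-p_2\|_1=\begin{cases}\Delta_j+o_p(\delta)&\text{under }P_j,\\ \Delta_j-2\delta+o_p(\delta)&\text{under }Q_j.\end{cases} \tag{A·1}$$

Let $P_\varnothing$ be the degenerate prior with $p_1=p_2=p_0$. For two of these priors, $(P,P')$ denotes the experiment in which $(p_1,p_2)\sim P$ and $(\tilde p_1,\tilde p_2)\sim P'$ independently, and the samples are drawn from

$$f_g(x)=p_g(x_1)\,\tilde p_g(x_2)\prod_{k=3}^Mp_0(x_k).$$

These densities belong to $\mathscr F$ with probability $1-o(1)$. To see this, note that the $L_1$ modulus of smoothness of order $k$ of $\sum_{i=1}^nu_i\psi(2n\cdot-i)$ at $t$ is at most $C\min\{1,(nt)^k\}n^{-1}\sum|u_i|$. Its Besov norm is thus at most $Cn^{s-1}\sum|u_i|$. By Chebyshev's inequality, $m^{-1}\sum_i|u_{gi}|\leqslant C$ with probability $1-o(1)$. Since also $\lambda r_N\ell^s\to0$, all factors of $f_g$ then have bounded Besov and supremum norms. Each marginal is a convolution of rescaled factors, one of which has scale $|\theta_k|\geqslant M^{-1/2}$, and convolution with a probability measure increases neither norm. The resulting bound depends only on $s$, $q$ and $M$.

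### *Comparison of the two priors*

Let $B=\Delta_J+6\lambda r_N$. Then $B\leqslant C\lambda r_N$ and $(B/\delta)^2\leqslant C\lambda^2d$.

**LEMMA A2.** *Let $C_1$ be sufficiently large. Let $D=\|\Phi_1(X)-\Phi_2(Y)\|_1$, where $\Phi_1$ and $\Phi_2$ are any measurable maps into $L_1(R)$. For all $j\leqslant J$ and $x\leqslant B$,*

$$\mathrm{pr}_{(Q_j,P_\varnothing)}(D\geqslant x-\delta/4)\geqslant\mathrm{pr}_{(P_j,P_\varnothing)}(D\geqslant x)-\tfrac1{10}.$$

*Proof.* We first compress the sample $X$. Take an independent Poisson process on $R^2$ with intensity $1/(2B)$. For $\phi\in L_1$, let $\chi(\phi)$ be $1$ or $-1$ according as the number of points between the graph of $\phi$ and the horizontal axis is even or odd. The regions for $\Phi_1$ and $\Phi_2$ have a symmetric difference of area $D$, so

$$E\{\chi(\Phi_1)\chi(\Phi_2)\mid X,Y\}=e^{-D/B}.$$

Let $W$ be the average of this product over $b$ independent processes, and put $\tilde D=-B\log\max(W,e^{-1})$. This function of $W$ has Lipschitz constant $eB$. By Chebyshev's inequality, some $b\leqslant C\lambda^2d$ ensures that

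$$\mathrm{pr}\{|\tilde D-\min(D,B)|>\delta/8\mid X,Y\}\leqslant\tfrac1{40}. \tag{A·2}$$

The statistic $\tilde D$ depends on $X$ only through a vector $U$ of $b$ signs.

Next we show that $Y$ carries little information about each $\xi_{2i}$. Every cell has probability $1/(4m)$, whatever the coefficients. The allocation of the first coordinates of $Y$ to cells is thus independent of $X$ and of the signs. With probability $1-o(1)$ every cell receives at most $N/m$ points. Condition on such an allocation and on the Poisson processes.

After rescaling to $(0,1)$, the $n$ points in a cell with sign $\pm$ have joint density

$$\Lambda_\pm(y)=\int\prod_{l=1}^n\{1+2au\psi(y_l)\}\,d\nu_\pm(u).$$

Since $na^2d^2\leqslant d/4$ and the first $2d$ moments agree,

$$\|\Lambda_+-\Lambda_-\|_2^2=\sum_{k>2d}\binom nk(4a^2\|\psi\|_2^2)^k\Big\{\int u^kd(\nu_+-\nu_-)\Big\}^2\leqslant4\sum_{k>2d}\Big(\frac e8\Big)^k\leqslant4e^{-2d}.$$

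The total variation distance is therefore at most $\varepsilon=e^{-d}$, and we can write $\Lambda_\pm=(1-\varepsilon)\Lambda^0+\varepsilon\Lambda^1_\pm$ for some densities $\Lambda^0$ and $\Lambda^1_\pm$. The rest of $Y$ does not involve the signs. Thus $Y$ can be generated from an independent random set $S$, containing each cell independently with probability $\varepsilon$, and the signs $\xi_{2i}$ for $i\in S$ alone.

Under $Q_j$, write $\xi$ for the common vector of signs and $\mathscr I$ for mutual information. The data processing inequality and the chain rule give

$$\begin{aligned}\mathscr I(U;Y)&\leqslant E_S\sum_{i\in S}\mathscr I(U;\xi_i\mid\xi_k,\ k\in S,\ k<i)\\&\leqslant\varepsilon\sum_{i=1}^m\mathscr I(U;\xi_i\mid\xi_1,\ldots,\xi_{i-1})=\varepsilon\,\mathscr I(U;\xi)\leqslant\varepsilon b\log2 .\end{aligned}$$

The second inequality holds because the signs are independent, so that conditioning on more of them can only increase each term.

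The law of $(U,Y)$ under $P_j$ is the product of its marginals under $Q_j$. By Pinsker's inequality, after the conditioning is removed, the two laws of $\tilde D$ are within $(\varepsilon b)^{1/2}+o(1)$ in total variation. Since $\varepsilon b\leqslant C\lambda^2de^{-d}$, a large enough $C_1$ makes this at most $1/20$ for every $\lambda\geqslant2$. Applying (A·2) under each prior completes the proof. □

### *Proof of Theorem* 1

The class $\mathscr F$ is invariant under rotation, so take $\theta=e_1$. Use the priors with $\lambda=2$, for which $\delta\asymp r_N$. Suppose that $\sup_{\mathscr F}E|D(e_1)-\Delta(e_1)|\leqslant\delta/20$.

Under $(P_0,P_\varnothing)$, Markov's inequality and (A·1) give $D(e_1)\geqslant\Delta_0-\delta/2$ with probability at least $\frac45-o(1)$. By Lemma A2, under $(Q_0,P_\varnothing)$ we have $D(e_1)\geqslant\Delta_0-3\delta/4$ with probability at least $\frac7{10}-o(1)$. By (A·1), it follows that $D(e_1)-\Delta(e_1)\geqslant\delta$ with probability at least $\frac7{10}-o(1)$. Markov's inequality bounds the same probability by $\frac1{20}+o(1)$, a contradiction. □

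### *Proof of Theorem* 2(i)

Let $\mu_j$ be a median of $D(e_1)$ under $(P_j,P_\varnothing)$. For densities in $\mathscr F$, accuracy gives $E|D(\theta)-\Delta(\theta)|\leqslant2\lambda r_N$, and hence

$$\mathrm{pr}\{|D(\theta)-\Delta(\theta)|\leqslant5\lambda r_N\}\geqslant\tfrac35 . \tag{A·3}$$

With (A·1) this shows that $|\mu_j-\Delta_j|\leqslant6\lambda r_N$. Thus $\mu_J-\mu_0\geqslant J\delta-12\lambda r_N\geqslant J\delta/2$, and for some $j<J$

$$\mu_j+\delta/2\leqslant\mu_{j+1}\leqslant B. \tag{A·4}$$

Consider the experiment $(P_j,Q_{j+1})$. In it $D(e_1)$ and $D(e_2)$ are independent, and $D(e_2)$ has the law that $D(e_1)$ has under $(Q_{j+1},P_\varnothing)$. We have $D(e_1)\leqslant\mu_j$ with probability at least $\frac12$. By Lemma A2, $D(e_2)\geqslant\mu_{j+1}-\delta/4>\mu_j$ with probability at least $\frac25$. Hence $\hat\Pi(e_2)<\hat\Pi(e_1)$ with probability at least $\frac15$.

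On the other hand, (A·1) gives $\Delta(e_1)-\Delta(e_2)=\delta+o_p(\delta)$. Outside a set of prior probability $o(1)$, the densities therefore lie in $\mathscr F$ and satisfy $\Pi(e_2)-\Pi(e_1)\geqslant\delta/8$. For at least one such pair the wrong ranking has probability at least $\frac16$. □

### *Proof of Theorem* 2(ii)

We first separate the effects of the two coordinates. Let $\eta=\ell^{-1/2}$ and define the disjoint caps

$$\mathscr C_i=\{\theta:|\theta_k|<\eta\text{ for all }k\ne i\}\qquad(i=1,2).$$

We claim that, for $\theta\notin\mathscr C_1$, replacing $p_g$ by $p_0$ changes $f_g^\theta$ in $L_1$ by at most

$$\zeta=O(\lambda r_N\eta+\lambda^2r_N^2). \tag{A·5}$$

Choose $k\neq1$ with $|\theta_k|\geqslant\eta$. It suffices to bound the convolution of the rescaled signed measure $p_g-p_0$ with the rescaled $k$th factor, since the other convolutions are contractions. Replacing the $k$th factor by $p_0$ costs $O(\lambda^2r_N^2)$. Now $p_g-p_0$ is a sum of pieces with integral zero, each on an interval of length at most $1/\ell$, and with total $L_1$ norm $O(\lambda r_N)$. A translation by at most $1/\ell$ changes the rescaled $p_0$ by at most $C/(\ell\eta)=C\eta$ in $L_1$. This proves (A·5).

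The same bound holds for replacing $\tilde p_g$ when $\theta\notin\mathscr C_2$. By the definition of $\kappa$, we have $N^\kappa\zeta=o(\delta)$.

One consequence is that $\Delta(\theta)\leqslant\|\tilde p_1-\tilde p_2\|_1+2\zeta$ outside $\mathscr C_1$, whereas $\Delta(e_1)=\|p_1-p_2\|_1$. By (A·1), under either $(P_j,Q_j)$ or $(P_j,Q_{j+1})$,

$$\mathrm{pr}\Big\{\inf_{\theta\notin\mathscr C_1}\mathscr L(\theta)\geqslant\delta/8\Big\}=1-o(1). \tag{A·6}$$

It remains to find a level at which $\hat\theta$ misses $\mathscr C_1$. Let $\bar D_P(\theta)$ be the mean of $D(\theta)$ under $(P,P_\varnothing)$, and put $\mu(P)=\sup_{\mathscr C_1}\bar D_P$.

The conditional mean of $D(\theta)$ given the densities is a function of the $m$ independent pairs $(u_{1i},u_{2i})$. By Lemma 1, changing one pair moves it by at most $CN^\kappa ad/m$. The bounded differences inequality, with the net used in Lemma 1, shows that it is uniformly within $O_p(N^{3\kappa/2}adm^{-1/2})=o_p(\delta)$ of $\bar D_P$. Together with the first part of Lemma 1, this gives

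$$\sup_\theta|D(\theta)-\bar D_P(\theta)|=o_p(\delta)\quad\text{under }(P,P_\varnothing). \tag{A·7}$$

Under $(P,P')$ and for $\theta\in\mathscr C_1$, replacing the second factors by $p_0$ moves the conditional mean by at most $2N^\kappa\zeta=o(\delta)$. The estimators see only the projected samples, so the same argument applies with the two coordinates exchanged. Using Lemma 1 once more, we find that under $(P,P')$

$$\sup_{\mathscr C_1}D=\mu(P)+o_p(\delta),\qquad\sup_{\mathscr C_2}D=\mu(P')+o_p(\delta). \tag{A·8}$$

Under $(P_j,P_\varnothing)$ we have $\Delta(\theta)\leqslant\|p_1-p_2\|_1$, with equality at $e_1$. Hence (A·1), (A·3) and (A·7) imply that $|\mu(P_j)-\Delta_j|\leqslant6\lambda r_N$. As in (A·4), some $j<J$ satisfies

$$\mu(P_j)+\delta/2\leqslant\mu(P_{j+1})\leqslant B.$$

For each $\theta\in\mathscr C_1$, apply Lemma A2 at level $j+1$ with $x=\bar D_{P_{j+1}}(\theta)-\delta/20$. Using (A·7) under both priors, we obtain

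$$\bar D_{Q_{j+1}}(\theta)\geqslant\bar D_{P_{j+1}}(\theta)-\delta/4-\delta/10 .$$

Therefore $\mu(Q_{j+1})\geqslant\mu(P_j)+3\delta/20$.

Under $(P_j,Q_{j+1})$, it follows from (A·8) and $1/N=o(\delta)$ that $\hat\theta\notin\mathscr C_1$ with probability $1-o(1)$. By (A·6), $\mathscr L(\hat\theta)\geqslant\delta/8$ with probability $1-o(1)$. The prior puts mass $1-o(1)$ on densities in $\mathscr F$, which proves the theorem. □

### *The bound for unrestricted rules in Corollary* 1

Take $\lambda=N^\kappa$, so that $\delta\asymp(N\log N)^{-\rho}$ and $\varepsilon\leqslant1/N$. The set $S$ in the proof of Lemma A2 is then empty with probability at least $1-m/N=1-o(1)$. When it is empty, the signs of group 2 are not used. The laws of the data under $(P_0,Q_0)$ and $(Q_0,P_0)$ are thus both within $o(1)$ of the law under $(P_0,P_0)$ in total variation.

Any selected direction misses at least one of the two caps. By (A·6) and its counterpart with the coordinates exchanged, its loss is at least $\delta/8$ with probability at least $\frac12-o(1)$ in one of the two experiments. □
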